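# Size versus Approximation Error of Linear Relaxations in a Gaussian Model of Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a linear programming (LP) relaxation must be before learning can make it as accurate as exact inference. The task has $n$ variables with $2L$ labels each, and pairwise evidence of strength $s$ is observed in Gaussian noise. The polyhedron is arbitrary but does not depend on the input. The score is any affine function of the input, and fractional or tied outputs count as errors.

For $s=n^{-\gamma}$ with $0<\gamma<1/2$, and polynomial $L\ge s^{-4}$, we determine the required size up to a squared logarithm in the exponent. Every LP of size $\exp(o(s^{-2}))$ has error $1-o(1)$ under all weights, while an explicit LP of size $\exp(O(s^{-2}\ln^2 n))$ has error at most $1/n$. The same bounds govern the relaxed hinge loss. For binary labels we prove a weaker lower bound. It still gives a task which a polynomial-time underestimate solves and on which every LP of size $\exp(o((n/\ln n)^{1/3}))$ fails. No complexity assumption is used.

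## 1 Introduction

A structured predictor scores the candidate outputs $z\in\mathcal Y$ of an input $x$ and returns

$$h(x)=\arg\max_{z\in\mathcal Y} w^\mathsf{T}\Phi(x,z).$$

When this maximization is too expensive, there are two common substitutes. An *underestimate* searches only part of $\mathcal Y$. An *overestimate* maximizes over a larger set, usually the feasible region of a linear program.

Wu et al. [2017] proposed to compare these choices through their learning errors, with the aim of understanding how computation trades against accuracy. One of these errors is the *approximation error*, the risk of the best hypothesis in the class, which no amount of data reduces. They argued that overestimates lose nothing in this respect. However, their class of overestimates has no computational budget, and it includes exact inference itself. The trade-off only appears once the size of the relaxation is limited.

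A bound on the integrality gap does not settle this question, because the learner chooses the objective. Training with a relaxation often finds weights for which the relaxation is tight [Finley and Joachims, 2008, Meshi et al., 2016]. A lower bound on the approximation error must therefore defeat all weights and all relaxations of a given size at once.

We prove such a bound for a basic task: recovering $n$ variables, with $2L$ labels each, from pairwise evidence of strength $s$ in Gaussian noise. Throughout, scores are affine in the input, the polyhedron does not depend on the input, and fractional or tied outputs are errors. The Bayes optimal score for the task is affine. Our main results are the following.

- **A nearly tight trade-off for many labels.** Let $s=n^{-\gamma}$ with $0<\gamma<1/2$, and let $L\ge s^{-4}$ be polynomial in $n$. The best error of an LP with $R$ inequalities is $1-o(1)$ when $\ln R=o(s^{-2})$. It is at most $1/n$ for some $R$ with $\ln R=O(s^{-2}\ln^2n)$ (Corollary 5).
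- **A separation of the two kinds of approximate inference.** With binary labels and $s^2$ a large constant times $(\ln n)/n$, exact inference and a polynomial-time underestimate both have error at most $1/n$. Every LP with $\ln R=o((n/\ln n)^{1/3})$ has error $1-o(1)$ (Corollary 10).
- **A limit on relaxed training.** In both lower-bound regimes, the expected relaxed hinge loss, for a pairwise Hamming-type cost, is asymptotically at least the loss of a random guess (Theorem 11).

The upper bound is attained by discarding edges until the model has small treewidth. So in the first regime, relaxing the full model gains at most logarithmic factors in the exponent over simplifying the model.

## 2 Related Work

Kulesza and Pereira [2007] showed by example that the standard LP relaxation can destroy separability. Finley and Joachims [2008] found that relaxations train better than greedy methods, and Meshi et al. [2016] explained why relaxed training promotes tightness. Wu et al. [2017] gave PAC-Bayes bounds for both kinds of approximation and compared their approximation errors qualitatively. Recovery from noisy pairwise evidence was analyzed for specific algorithms by Globerson et al. [2015] and Bello and Honorio [2019]. Chandrasekaran and Jordan [2013] derived trade-offs between time and data for chosen families of convex relaxations.

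Lower bounds for all LPs of a given size originate with Yannakakis [1991]. Chan et al. [2013] and Kothari et al. [2017] proved them for approximating constraint satisfaction problems. Exponential or nearly exponential bounds, including semidefinite ones, have appeared recently [Kothari and Lin, 2026, arXiv:2612.35578].

The closest works concern random objectives. Brown-Cohen and Raghavendra [2020] proved subexponential lower bounds for refuting random constraint satisfaction problems. Fawzi [2021] proved that approximating the density matrices in Gaussian width needs size $\exp(cn^{1/3})$, and Ghosh [2026] treated polynomial optimization on the sphere. These results bound the optimal value of a prescribed objective. Ours concern prediction on a planted distribution with a learned objective. We are not aware of an earlier bound of this kind with a nearly matching construction.

We borrow several tools.

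- Part (a) of Lemma 7 is essentially Fawzi's argument, and our exponent for binary labels is his.
- Part (b) uses the blockwise-dense decomposition of Göös et al. [2016] and Kothari et al. [2017], and local Gaussian rounding in the style of Charikar et al. [2009]. Brown-Cohen and Raghavendra [2020] also combine such a decomposition with hypercontractivity.
- Centring a convex set at its Gaussian barycentre appears in Dadush et al. [2016].
- The upper bounds follow known patterns: enumeration over a few variables [Arora et al., 1999, Ding et al., 2019] and the projected power method [Chen and Candès, 2018].

The new steps are the rate $k^{-1/2}$ in Lemma 7(b) and the treatment of arbitrary affine scores in Lemma 8.

## 3 Approximation Error Analyses

Let $n\ge2$, $L\ge1$ and $0<s\le1$. Each variable $i\in[n]$ has a label $z_i=(\sigma_i,a_i)\in\{\pm1\}\times[L]$, made of a sign and a type. Let $\mathcal Z$ be the set of labellings. Define $v(z)\in\mathbf R^{nL}$ and $\phi(z)\in\mathbf R^d$ by

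$$v_{ia}(z)=\sigma_i\,\mathrm I(a_i=a),\qquad \phi_{ia,jb}(z)=v_{ia}(z)v_{jb}(z)\quad(i<j).$$

Here $d=NL^2$ and $N=\binom n2$. Flipping all signs leaves $\phi$ unchanged, so the output space $\mathcal Y$ identifies $z$ with its flip $-z$. Functions on $\mathcal Y$ are also regarded as functions on $\mathcal Z$. We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, which may change between statements.

**Definition 1.** The distribution $\mathcal D$ draws $y$ uniformly from $\mathcal Y$ and sets $x=s\phi(y)+G$, where $G\sim N(0,I_d)$ is independent of $y$. The risk of a predictor is $\mathrm{err}(h)=\mathbf P(h(x)\ne y)$.

Exact inference maximizes $\langle x,\phi(z)\rangle$, which is the Bayes rule. For $L=1$ the task is $\mathbf Z_2$ synchronization.

**Definition 2.** An *LP model of size $R\ge1$* consists of

- a polyhedron $Q$, in any dimension, given by $R$ inequalities and any number of equalities;
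- a point $\mu(z)\in Q$ for each $z\in\mathcal Y$;
- an objective vector $\theta(x)$ which is an affine function of $x$.

Its score is $f(x,z)=\langle\theta(x),\mu(z)\rangle$. It predicts $h^+(x)=z$ if $z$ is the only output whose point $\mu(z)$ maximizes $\langle\theta(x),\cdot\rangle$ over $Q$. If there is no such $z$, the prediction is an error.

The weights are the coefficients of $\theta$. All three components may be chosen with full knowledge of $\mathcal D$, and the score may depend on $z$ through factors of any order. The definition covers the local polytope, the Sherali–Adams hierarchy, and formulations with unscored auxiliary variables. It also covers exact inference in a model of treewidth $t$, through the junction tree LP of size at most $n(2L)^{t+1}$.

### 3.1 Overestimate Inference

For a model of size $R$, put $\kappa=\ln(nLR)$ and

$$\delta=\begin{cases}s\,\kappa^{1/2}&\text{if }L\ge C_*\kappa^2,\\ s\,\kappa^{3/2}&\text{otherwise,}\end{cases}\tag{1}$$

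where $C_*$ is a sufficiently large absolute constant. The theorems and lemmas are proved in the supplementary part.

**Theorem 3.** *Every LP model of size $R$ satisfies*

$$\mathrm{err}(h^+)\ \ge\ 1-C\delta^{1/6}-8/n.$$

Since the bound holds for all weights, it bounds the approximation error. For $n\ge32$ it shows that error at most $1/2$ requires

$$\ln(nLR)\ \ge\ c\max\big\{s^{-2/3},\ \min(s^{-2},\sqrt L)\big\}.$$

**Theorem 4.** *Suppose $m=\lceil384s^{-2}\ln(2nL)\rceil\le n$. Then exact inference has error at most $1/n$, and so does an explicit LP model of size at most $n^2(2L)^{m+2}$.*

**Corollary 5.** *Fix $0<\gamma<1/2$ and $\nu\ge4\gamma$. Let $s=n^{-\gamma}$, $L=\lceil n^\nu\rceil$ and $n\to\infty$. All LP models with $\ln R=o(n^{2\gamma})$ have error $1-o(1)$. Some LP model with $\ln R=O(n^{2\gamma}\ln^2n)$ has error at most $1/n$.*

Indeed, $\ln R=o(n^{2\gamma})$ gives $\kappa^2=o(L)$, so the first case of (1) applies and $\delta\to0$. For the second claim, $m\le n$ holds for large $n$.

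The proof of Theorem 3 has two parts. The first constructs a signed averaging operator which is correlated with the noise, but is almost nonnegative on any fixed nonnegative function. Write $X_-=\max(-X,0)$, and write $\mathbf E_z$ for the uniform average over $\mathcal Z$.

**Definition 6.** A *$(\tau,k)$-pseudo-expectation* is a measurable family of linear functionals $\tilde{\mathbf E}_G$ on the functions $g:\mathcal Z\to\mathbf R$ such that, for $G\sim N(0,I_d)$,

- (P1) $\mathbf E_G(\tilde{\mathbf E}_Gg)^2\le\mathbf E_z\,g^2$;
- (P2) $\mathbf E_G[G\,\tilde{\mathbf E}_Gg]=\tau\,\mathbf E_z[\phi(z)g(z)]$;
- (P3) $\|(\tilde{\mathbf E}_Gq)_-\|_{L^2(G)}\le e^{-k}$ for every $q:\mathcal Z\to[0,1]$.

**Lemma 7.** *For each integer $k\ge1$ there is a $(\tau,k)$-pseudo-expectation*

*(a) with $\tau\ge ck^{-3/2}$, for every $L$;*

*(b) with $\tau\ge ck^{-1/2}$, if $L\ge25000k^2$.*

The second part shows that an LP cannot certify a signal much weaker than $\tau$, whatever its weights. Define the *edge loss*

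$$l(y,z)=\frac{|\phi(y)-\phi(z)|^2}{2N}=1-\frac{\langle\phi(y),\phi(z)\rangle}{N}.$$

It vanishes only at $z=y$, and a uniform guess has expected loss $1$. For $L=1$ it is twice the fraction of wrong edges.

**Lemma 8.** *Fix $\varepsilon\in(0,1]$ and a score $f(x,z)$ which is affine in $x$. For each $y$, let $F_y=\{z:l(y,z)>1-\varepsilon\}$, and let $\mathcal C_y$ be a cone generated by at most $R'$ nonnegative functions on $F_y$. Let $p$ be the probability under $\mathcal D$ that the function*

$$z\mapsto f(x,y)-f(x,z),\qquad z\in F_y,$$

*is strictly positive and lies in $\mathcal C_y$. Suppose that $p\ge8/(\varepsilon n)$, and that a $(\tau,k)$-pseudo-expectation exists with $\tau>0$ and $e^k\ge n^2LR'$. Then $p^6\le5000\,s/\tau$.*

### 3.2 Underestimate Inference

Arrange $x$ as a symmetric $nL\times nL$ matrix $X$ with zero diagonal blocks. For $g\in\mathbf R^{nL}$, let $\Pi(g)$ give each variable $i$ the type $a$ maximizing $|g_{ia}|$, together with the sign of that entry.

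The decoder $h^-$ starts from $\Pi(g)$, where $g$ is a top eigenvector of $X$. It then repeats $z\leftarrow\Pi(Xv(z))$ for $\lceil\log_2n\rceil$ rounds. Each round is a parallel sweep of iterated conditional modes. The output is always a labelling, so its score never exceeds the exact optimum.

**Theorem 9.** *If $s^2n\ge C(L+\ln n)$, then $\mathrm{err}(h^-)\le1/n$.*

Together with Theorems 3 and 4, this gives the separation.

**Corollary 10.** *Let $L=1$, let $s^2=C(\ln n)/n$ with $C$ sufficiently large, and let $n\to\infty$. Exact inference and $h^-$ have error at most $1/n$. All LP models with $\ln R=o((n/\ln n)^{1/3})$ have error $1-o(1)$.*

The decoder $h^-$ also succeeds in the setting of Corollary 5 whenever $\nu+2\gamma<1$. In these regimes, the containment of exact inference in overestimate inference [Wu et al., 2017, Theorem 9] cannot be realized by LP models of polynomial size.

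## 4 Training with the Relaxed Margin

The 0-1 loss gives no credit for a nearly correct output. Structural SVMs use a decomposable loss and minimize a margin-based upper bound on it. We show that this bound obeys the same trade-off.

Suppose that for each $y$ an affine function $\Delta_y$ satisfies $\Delta_y(\mu(z))=l(y,z)$ for all $z$. This holds whenever $\mu(z)$ includes the pairwise marginals. The *relaxed hinge loss* is

$$H(x,y)=\sup_{\mu\in Q}\big[\Delta_y(\mu)+\langle\theta(x),\mu-\mu(y)\rangle\big]\ \ge0.$$

**Theorem 11.** *For every such LP model of size $R$ and every $\varepsilon\in(0,1]$,*

$$\mathbf P\big(H(x,y)\le1-\varepsilon\big)\le C\delta^{1/6}+\frac8{\varepsilon n}.$$

*Under the assumption of Theorem 4, its LP model has $H(x,y)=0$ with probability at least $1-1/n$.*

In the lower-bound regimes of Corollaries 5 and 10, it follows that $\mathbf E H\ge1-o(1)$ for all weights. The population training objective then certifies no constant improvement over guessing.

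## 5 Conclusion

For a Gaussian pairwise task with many labels, we found the LP size at which the approximation error falls from nearly one to nearly zero, up to a squared logarithm in the exponent. Learning an affine score does not move this threshold by more than that factor.

Several questions remain open. Our bounds do not match for binary labels, and they do not cover semidefinite relaxations. They also do not cover nonlinear scores, including maxima over scored latent variables, or the rounding of fractional solutions. Some restriction on features and rounding is necessary, since either could otherwise run the Bayes rule itself.

---

# Supplementary Material

## A Proofs

We use the following standard facts.

**(F1) Hypercontractivity** [O'Donnell, 2014, Chapters 9–10]. Let $g=\sum_Ug_U\prod_{i\in U}\sigma_i$ be a function of uniform signs. For $K\ge1$ and $h\ge2$,

$$\sum_UK^{-|U|}g_U^2\le\|g\|_{1+1/K}^2,\qquad\|g\|_h^2\le\sum_U(h-1)^{|U|}g_U^2.$$

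**(F2) Random matrices** [Vershynin, 2018, Section 4.4]. Take a symmetric matrix of order at most $h$, where $h\ge1$. Let its entries on and above the diagonal be independent, each standard normal or zero. For an absolute $C_0\ge2$, its operator norm is at most $C_0\sqrt h$ with probability at least $1-e^{-h}$.

**(F3) Gaussian facts.** A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. The signs of two jointly standard normal variables with correlation $r$ have correlation $\frac2\pi\arcsin r$.

**(F4) Farkas' lemma.** An affine function which is nonnegative on a nonempty polyhedron agrees on it with a nonnegative combination of the constant $1$ and the slacks of the inequalities.

### A.1 Proof of Lemma 7

A *pattern* is a set $\alpha\subseteq[n]\times[L]$ with at most one element for each variable. A labelling *matches* $\alpha$ if $a_i=a$ for all $(i,a)\in\alpha$. Put

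$$\chi_\alpha(z)=\prod_{(i,a)\in\alpha}v_{ia}(z),\qquad\hat g(\alpha)=\mathbf E_z[g\chi_\alpha].$$

The $\chi_\alpha$ are orthogonal and $\mathbf E_z\chi_\alpha^2=L^{-|\alpha|}\le1$. Hence $\sum_\alpha\hat g(\alpha)^2\le\mathbf E_zg^2$. The coordinates of $G$ and $\phi$ are indexed by the patterns of size two, and for these $\phi_\alpha=\chi_\alpha$.

For $\xi\in\{\pm1\}^{[n]\times[L]}$, let $\xi_\alpha$ be the product of its entries over $\alpha$. Define $G^\xi$ by $G^\xi_\alpha=\xi_\alpha G_\alpha$. It has the same law as $G$. Both constructions have the form

$$\tilde{\mathbf E}_Gg=\sum_\alpha c_\alpha(G)\hat g(\alpha),$$

with coefficients satisfying

$$c_\alpha(G^\xi)=\xi_\alpha c_\alpha(G),\qquad\mathbf Ec_\alpha^2\le1,\qquad\mathbf E[G_\alpha c_\alpha]=\tau\ \text{ for }|\alpha|=2.\tag{2}$$

Averaging over $\xi$ shows that $c_\alpha$ is orthogonal to $c_\beta$ and to $G_\beta$ whenever $\beta\ne\alpha$. So (2) implies (P1) and (P2), and it remains to prove (P3).

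Set $K=2k+3$. If $q$ takes values in $[0,1]$ and has mean $\bar q<e^{-K}$, then (P1) gives

$$\|\tilde{\mathbf E}_Gq\|_2\le e^{-K/2}.\tag{3}$$

For larger means we use the next claim. Write $\mathbf P_q$ for the distribution with density $q/\bar q$.

**Claim 1.** *Let $q$ be a $[0,1]$-valued function of any number of labels, with $\bar q\ge e^{-K}$. Suppose each pattern of size $u$ is matched with probability at most $\eta$ under $\mathbf P_q$. Then*

$$\sum_{|\alpha|=u}\hat q(\alpha)^2\le e^2K^u\eta\,\bar q^{\,2}.$$

*Proof.* For a vector of types $a$, let $q_a$ be $q$ as a function of the signs. Denote its mean by $\bar q_a$ and its Fourier coefficients by $q_{a,U}$. If $\alpha$ uses the variables $U$, then $\hat q(\alpha)=\mathbf E_a[\mathrm I(a\text{ matches }\alpha)\,q_{a,U}]$. By assumption $\mathbf E_a[\mathrm I(a\text{ matches }\alpha)\,\bar q_a]\le\eta\bar q$. Cauchy–Schwarz, with $0/0=0$, gives

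$$\hat q(\alpha)^2\le\eta\bar q\ \mathbf E_a\big[\mathrm I(a\text{ matches }\alpha)\,q_{a,U}^2/\bar q_a\big].$$

By (F1) and $0\le q_a\le1$, we have $\sum_{|U|=u}q_{a,U}^2\le K^u\bar q_a^{\,2K/(K+1)}$. Sum over $\alpha$ and apply Jensen's inequality:

$$\sum_{|\alpha|=u}\hat q(\alpha)^2\le\eta\bar qK^u\,\mathbf E_a\bar q_a^{\,(K-1)/(K+1)}\le\eta K^u\bar q^{\,2}\,\bar q^{\,-2/(K+1)}.$$

The last factor is at most $e^2$. ∎

**Part (a).** Let $\tau=1/(eK\sqrt{2K})$. Put $c_\emptyset=1$, put $c_\alpha=\tau G_\alpha$ for $|\alpha|=2$, and set the other coefficients to zero. Then (2) holds.

Suppose $\bar q\ge e^{-K}$. The variable $\tilde{\mathbf E}_Gq$ is normal with mean $\bar q$. By Claim 1 with $\eta=1$, its standard deviation is at most $\bar q/\sqrt{2K}\le1$. So, for a standard normal $g$,

$$\mathbf E(\tilde{\mathbf E}_Gq)_-^2\le\mathbf E(\sqrt{2K}+g)_-^2\le e^{-K}.$$

Together with (3), this proves (P3).

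**Part (b).** The assumption gives $L\ge1000K^2$.

*Construction.* Let $t=1/(4C_0\sqrt K)\le1/8$. Let $G[\alpha]$ be the symmetric matrix indexed by the elements of $\alpha$, with zero diagonal and off-diagonal entries taken from $G$. Call $\alpha$ *good* if $|\alpha|\le4K$ and $\|tG[\alpha]\|\le1/2$.

Subsets of good patterns are good, and goodness is unchanged by $G\mapsto G^\xi$. By (F2), a fixed pattern of size at most $4K$ is good with probability at least $1-e^{-4K}$.

For good $\alpha$, let $c_\alpha$ be the expected product of the signs of a $N(0,I+tG[\alpha])$ vector. In particular $c_\emptyset=1$. For other $\alpha$, let $c_\alpha=0$. The first two conditions of (2) are immediate. By (F3), the third holds with

$$\tau=\tfrac2\pi\,\mathbf E\big[g\arcsin(tg)\,\mathrm I(|tg|\le\tfrac12)\big]\ge\tfrac{2t}\pi\,\mathbf E\big[g^2\,\mathrm I(|g|\le4)\big]\ge t/2.$$

*Decomposition of $q$.* Start with the remainder $r=q$. While $\bar r\ge e^{-K}$, choose a largest set $T\subseteq[n]$ that has a labelling $\zeta$ with

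$$\mathbf P_r(z_T=\zeta)\ge L^{-|T|}.$$

The empty set always qualifies. Remove the *piece* $q'=r\,\mathrm I(z_T=\zeta)$ from $r$. The support shrinks at each step, so the process stops. The decomposition does not depend on $G$. The means of the pieces sum to at most one, and the final remainder satisfies (3).

Fix a piece, and let $r$ be the remainder from which it was removed. The function $r(\zeta,\cdot)$ of the labels outside $T$ takes values in $[0,1]$, and its mean is

$$\bar r\,\mathbf P_r(z_T=\zeta)\,(2L)^{|T|}\ge e^{-K}2^{|T|}.$$

Thus this mean is at least $e^{-K}$. Also $2^{|T|}\le e^K$, so $|T|\le2K$.

By maximality of $T$, each labelling of $u$ further variables has probability at most $L^{-u}$ under $\mathbf P_{q'}$. Hence each pattern $\beta$ of size $u$ outside $T$ is matched with probability at most $(2/L)^u$. Let $b_\beta$ be the mean of $\chi_\beta$ under $\mathbf P_{q'}$. Claim 1, applied to $r(\zeta,\cdot)$, gives

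$$b_\emptyset=1,\qquad\sum_{|\beta|=u}b_\beta^2\le e^2(2K/L)^u.\tag{4}$$

**Claim 2.** *Each piece satisfies $\|(\tilde{\mathbf E}_Gq')_-\|_2\le3e^{-K}\bar q'$.*

*Proof.* Write $\zeta_i=(\sigma_i,a_i)$, and let $\alpha_S=\{(i,a_i):i\in S\}$ for $S\subseteq T$. Since $q'$ is supported on $z_T=\zeta$,

$$\frac{\tilde{\mathbf E}_Gq'}{\bar q'}=\sum_\beta b_\beta A_\beta,\qquad A_\beta=\sum_{S\subseteq T}c_{\alpha_S\cup\beta}\prod_{i\in S}\sigma_i.$$

Here $\beta$ ranges over the patterns outside $T$. We always have $|A_\beta|\le2^{|T|}\le e^K$.

From now on, let $\xi$ equal $1$ on $T\times[L]$ and be uniform elsewhere. Then $A_\beta(G^\xi)=\xi_\beta A_\beta(G)$. Split the sum as $X_1+X_2$, where $X_1$ contains the terms for which $\alpha_T\cup\beta$ is good.

The terms of $X_2$ are orthogonal, by averaging over $\xi$. If $|\beta|\le2K$, the term appears in $X_2$ with probability at most $e^{-4K}$. By (4) and $L\ge1000K^2$,

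$$\mathbf EX_2^2\le e^{2K}\Big(e^{-4K}\sum_\beta b_\beta^2+\sum_{|\beta|>2K}b_\beta^2\Big)\le e^{2K}\big(2e^{-4K}+e^{-4K}\big)=3e^{-2K}.$$

Now suppose $\alpha_T\cup\beta$ is good. Let $\epsilon$ be the sign vector of the Gaussian attached to this pattern. Its marginals are the sign vectors attached to the sub-patterns. Therefore

$$A_\beta=\mathbf E\Big[\epsilon_\beta\prod_{i\in T}(1+\sigma_i\epsilon_{ia_i})\Big],\qquad A_\emptyset=\mathbf E\prod_{i\in T}(1+\sigma_i\epsilon_{ia_i}),$$

where $\epsilon_\beta$ is the product of the signs over $\beta$. The product over $T$ is nonnegative, so $|A_\beta|\le A_\emptyset$.

Fix $G$. If $\alpha_T$ is not good, or if $A_\emptyset=0$, then $X_1(G^\xi)=0$ for all $\xi$. Otherwise $A_\emptyset>0$ and

$$X_1(G^\xi)=A_\emptyset\,(1+V(\xi)),$$

where $V$ has no constant term and its coefficient of $\xi_\beta$ is at most $|b_\beta|$ in absolute value. By (F1) and (4),

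$$\|V\|_{4K}^2\le e^2\sum_{u\ge1}(8K^2/L)^u\le e^{-2}.$$

Pointwise, $(1+V)_-^2\le|V|^{4K}$. Averaging over $\xi$ and then over $G$ gives $\mathbf E(X_1)_-^2\le e^{2K}e^{-4K}$. Hence $\|(X_1+X_2)_-\|_2\le(1+\sqrt3)e^{-K}$. ∎

Summing over the pieces and the final remainder gives

$$\|(\tilde{\mathbf E}_Gq)_-\|_2\le3e^{-K}+e^{-K/2}\le4e^{-K/2}\le e^{-k}.$$

This proves (P3) and the lemma. ∎

### A.2 Proof of Lemma 8

We repeatedly use a consequence of Cauchy–Schwarz:

$$\big|\mathbf E[Z\mid A]-\mathbf EZ\big|\le\sqrt{\operatorname{Var}Z/\mathbf P(A)}.\tag{5}$$

Write $f(x,z)=f_0(z)+\langle x,\psi(z)\rangle$ and $u(y,z)=\psi(y)-\psi(z)$. Define

$$M_y(G,z)=f(s\phi(y)+G,y)-f(s\phi(y)+G,z).$$

This is affine in $G$, with gradient $u(y,z)$. When the same noise is used for $y$ and $z$,

$$M_y(G,z)+M_z(G,y)=s\langle u(y,z),\phi(y)-\phi(z)\rangle=:\Gamma(y,z).\tag{6}$$

Let $A_y$ be the set of $G$ for which $M_y(G,\cdot)$, restricted to $F_y$, is strictly positive and lies in $\mathcal C_y$. The set $A_y$ is convex, and $\mathbf E_y\mathbf P(A_y)=p$.

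**Step 1: pairs which succeed together.** Let $Y_0=\{y:\mathbf P(A_y)\ge p/2\}$. Then $\mathbf P(y\in Y_0,\,G\in A_y)\ge p/2$. For independent uniform $y,z$, Jensen's inequality gives

$$\mathbf E_{y,z}\big[\mathrm I(y,z\in Y_0)\,\mathbf P(A_y\cap A_z)\big]=\mathbf E_G\big[\mathbf P_y(y\in Y_0,\,G\in A_y)^2\big]\ge p^2/4.$$

Since $\mathbf E\langle\phi(y),\phi(z)\rangle^2=N/L^2$ and $N\ge n^2/4$,

$$\mathbf P(z\notin F_y)\le1/(\varepsilon^2N)\le p^2/16.$$

Let $S$ be the set of pairs with $y,z\in Y_0$, $z\in F_y$ and $\mathbf P(A_y\cap A_z)\ge p^2/16$. It is symmetric, and its probability $\eta$ is at least $p^2/8$.

Fix $(y,z)\in S$. By (6), $0<M_y(G,z)<\Gamma$ on $A_y\cap A_z$. In particular $\Gamma>0$, so $u\ne0$. The variable $M_y(G,z)$ is normal with standard deviation $|u|$, and it lies in $(0,\Gamma)$ with probability at least $p^2/16$. Bounding its density gives

$$|u(y,z)|\le7\Gamma/p^2.\tag{7}$$

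Let $o_y=\mathbf E[G\mid A_y]$. Apply (5) to $M_y(G,z)$, once with $A_y$ and once with $A_y\cap A_z$:

$$M_y(o_y,z)\le\Gamma+|u|\big(\sqrt{2/p}+4/p\big)\le43\Gamma/p^3.\tag{8}$$

**Step 2: extension to all noise vectors.** Fix $y\in Y_0$.

**Claim 3.** *There is a continuous function $r_y\ge1$ such that $o_y+G/r_y(G)\in A_y$ for all $G$, and $\|r_y\|_2\le10p^{-3/2}$.*

*Proof.* Conditionally on $A_y$, the projection of $G$ on any unit vector has density at most $2/(p\sqrt{2\pi})\le1/p$. A nonnegative variable with density at most $1/p$ has mean at least $p/2$. So $o_y$ is at distance at least $p/2$ from the boundary of any halfspace containing $A_y$. By convexity, $A_y$ contains the open ball of radius $p/2$ around $o_y$.

The gauge $J(g)=\inf\{\lambda>0:o_y+g/\lambda\in A_y\}$ is therefore sublinear and $(2/p)$-Lipschitz. By (5), $|o_y|\le\sqrt{2/p}$. For $G\in A_y$,

$$J(G)\le J(G-o_y)+J(o_y)\le1+2\sqrt2\,p^{-3/2}.$$

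By (F3), $\operatorname{Var}J\le4/p^2$. Then (5) gives $\mathbf EJ\le1+4\sqrt2\,p^{-3/2}$. Take $r_y=1+J$. Its norm is at most $2+4\sqrt2\,p^{-3/2}+2/p\le10p^{-3/2}$. ∎

Put $\omega(y,z)=1/\Gamma(y,z)$ on $S$, and $\omega=0$ elsewhere. Define

$$a_y(z)=\omega(y,z)M_y(o_y,z),\qquad u_y(z)=\omega(y,z)u(y,z).$$

Since $o_y\in A_y$, bounds (7) and (8) give $0\le a_y\le43p^{-3}$ and $|u_y|\le7p^{-2}$. For every $G$, consider

$$T_y(G,z)=r_y(G)a_y(z)+\langle G,u_y(z)\rangle=\omega(y,z)\,r_y(G)\,M_y\big(o_y+G/r_y(G),\,z\big).$$

Multiply the generators of $\mathcal C_y$ by $\omega(y,\cdot)$ and extend them by zero outside $F_y$. Discard those which vanish, and scale the others to have maximum one. This gives at most $R'$ functions $q_j$ with values in $[0,1]$, none depending on $G$.

By Claim 3, $T_y(G,\cdot)=\sum_j\lambda_jq_j$ with $\lambda_j\ge0$. Evaluating at a maximizer of $q_j$ shows that

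$$\lambda_j\le B(G):=43p^{-3}r_y(G)+7p^{-2}|G|.$$

Since $\sqrt d\le nL$, we have $\|B\|_2\le437\,nL\,p^{-9/2}$.

**Step 3: applying the pseudo-expectation.** For every $G$,

$$\tilde{\mathbf E}_GT_y(G,\cdot)\ge-B(G)\sum_j(\tilde{\mathbf E}_Gq_j)_-.$$

Take the expectation over $G$. Use (P2) on the left, and Cauchy–Schwarz with (P3) on the right:

$$\mathbf E_G[r_y\,\tilde{\mathbf E}_Ga_y]+\tau\,\mathbf E_z\langle\phi(z),u_y(z)\rangle\ge-437p^{-9/2}\,nLR'e^{-k}\ge-437p^{-9/2}\sqrt\eta.\tag{9}$$

The last step uses $nLR'e^{-k}\le1/n\le p/8\le\sqrt\eta$.

By (P1) and Claim 3, the first term of (9) is at most $430p^{-9/2}\,\mathbf P_z((y,z)\in S)^{1/2}$. Multiply (9) by $\mathrm I(y\in Y_0)$ and average over $y$. By Jensen's inequality, the first term contributes at most $430p^{-9/2}\sqrt\eta$.

For the second term, $\omega$ is symmetric and $u$ is antisymmetric. So (6) gives

$$\mathbf E_{y,z}\big[\omega\,\langle\phi(z),u(y,z)\rangle\big]=-\frac1{2s}\,\mathbf E_{y,z}[\omega\Gamma]=-\frac\eta{2s}.$$

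Hence $\tau\eta/(2s)\le867p^{-9/2}\sqrt\eta$. Since $\sqrt\eta\ge p/\sqrt8$, we obtain $\tau\le5000\,s\,p^{-11/2}\le5000\,s\,p^{-6}$. ∎

### A.3 Proof of Theorem 3 and the Lower Bound in Theorem 11

Take $k=\lceil4\kappa\rceil$. Then $k\le6\kappa$ and $e^k\ge n^2L(R+2)$. If $C_*\ge36\cdot25000$, Lemma 7 gives a $(\tau,k)$-pseudo-expectation with $s/\tau\le C\delta$ in both cases of (1).

For Theorem 3, take $\varepsilon=1$, so that $F_y=\mathcal Y\setminus\{y\}$. Let $\mathcal C_y$ be generated by the constant $1$ and the $R$ slacks of $Q$, evaluated at $\mu(z)$.

Suppose $h^+(x)=y$. Then $\langle\theta(x),\mu(y)-\mu\rangle\ge0$ on $Q$. By (F4), the function $f(x,y)-f(x,\cdot)$ lies in $\mathcal C_y$. It is strictly positive on $F_y$ because no other output is a maximizer.

For Theorem 11, use the given $\varepsilon$ and add the generator $l(y,\cdot)-1+\varepsilon$, which is strictly positive on $F_y$. If $H(x,y)\le1-\varepsilon$, then the affine function

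$$g(\mu)=1-\varepsilon-\Delta_y(\mu)+\langle\theta(x),\mu(y)-\mu\rangle$$

is nonnegative on $Q$. Moreover,

$$f(x,y)-f(x,z)=g(\mu(z))+\big(l(y,z)-1+\varepsilon\big).$$

This is strictly positive on $F_y$, and it lies in $\mathcal C_y$ by (F4).

In each case the probability of the event is at most the number $p$ of Lemma 8. By that lemma, either $p<8/(\varepsilon n)$ or $p\le C\delta^{1/6}$. ∎

### A.4 Proof of Theorem 4 and the Upper Bound in Theorem 11

Fix a set $B\subseteq[n]$ of $b\ge m$ *anchors*. Note that $b\ge4$. Let $\phi^B$ keep the blocks $\phi_{ij}$ for which $\{i,j\}$ meets $B$.

**Claim 4.** *With probability at least $1-1/n$, every $z\in\mathcal Y\setminus\{y\}$ satisfies*

$$\langle x,\phi^B(y)-\phi^B(z)\rangle\ge sb/16.$$

*Proof.* Fix a representative of $y$ in $\mathcal Z$. Choose the representative of $z$ so that at most $b/2$ anchors have $z_j=-y_j$. Let $h\ge1$ be the number of variables with $z_i\ne y_i$.

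The blocks $\phi_{ij}(z)$ and $\phi_{ij}(y)$ agree only if $(z_i,z_j)=\pm(y_i,y_j)$. Otherwise their squared distance is at least $2$. Each wrong variable thus has a disagreeing block with at least $b/2-1\ge b/4$ anchors. Each block is counted at most twice, so

$$D:=|\phi^B(y)-\phi^B(z)|^2\ge hb/4.$$

The score difference is normal with mean $sD/2$ and variance $D$. It is below $sD/4$ with probability at most

$$e^{-s^2D/32}\le e^{-s^2hb/128}\le(2nL)^{-3h}.$$

At most $(2nL)^h$ outputs have a given $h$. The total failure probability is at most $\sum_{h\ge1}(2nL)^{-2h}\le1/n$. ∎

Taking $B=[n]$ proves the statement about exact inference.

For the LP, take $b=m$. A point $\mu\in Q$ consists of one probability vector on the labellings of $B\cup\{i,j\}$ for each pair $i<j$. For each $i$, all vectors whose pair contains $i$ must have the same marginal on $B\cup\{i\}$. The only inequalities are nonnegativity constraints, and there are at most $n^2(2L)^{m+2}$ of them.

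Let $\mu(z)$ be the marginals of the uniform distribution on $\{z,-z\}$. Let $\bar\phi(\mu)$ collect the mean of each block $\phi_{ij}$ under the vector of its pair. Define

$$\langle\theta(x),\mu\rangle=\frac{64}{sm}\langle x,\bar\phi^B(\mu)\rangle,\qquad\Delta_y(\mu)=1-\frac{\langle\phi(y),\bar\phi(\mu)\rangle}N.$$

Given $\mu\in Q$, draw $z_B$ from the common marginal on $B$. Draw the other labels independently given $z_B$, using the marginals on $B\cup\{i\}$. The resulting $z$ has all these marginals, so $\langle\theta(x),\mu\rangle=\mathbf Ef(x,z)$.

Let $\eta=\mathbf P(z\ne\pm y)$. On the event of Claim 4,

$$\langle\theta(x),\mu-\mu(y)\rangle\le-4\eta.$$

So $\mu(y)$ is optimal, every other output is strictly worse, and $h^+(x)=y$.

Each pair's vector gives mass at least $1-2\eta$ to the restrictions of $\pm y$. This follows from a union bound over its marginals on $B\cup\{i\}$ and $B\cup\{j\}$, since the anchors force a common sign. Hence $\Delta_y(\mu)\le4\eta$, and $H(x,y)=0$. ∎

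### A.5 Proof of Theorem 9

Let $v=v(y)$, so that $|v|^2=n$, and write $X=svv^\mathsf T+W$. The matrix $W$ is the Gaussian noise matrix minus $s$ times the block diagonal of $vv^\mathsf T$.

Use (F2), and a union bound over the $nL$ coordinates of $Wv$. With probability at least $1-e^{-nL}-1/(2nL)\ge1-1/n$,

$$\|W\|\le C_0\sqrt{nL}+s,\qquad\|Wv\|_\infty\le2\sqrt{n\ln(2nL)}+s.$$

If the constant in the assumption is large enough, these bounds give $\|W\|\le sn/256$ and $\|Wv\|_\infty\le sn/8$.

We need one observation about rounding. Suppose $g=\lambda v+e'+e''$ with $\lambda>0$ and $\|e'\|_\infty\le\lambda/4$. Any variable labelled wrongly by $\Pi(g)$ has a coordinate with $|e''_{ia}|\ge\lambda/4$. So there are at most $16|e''|^2/\lambda^2$ wrong variables.

*Initialization.* A top unit eigenvector $g$ satisfies $s\langle g,v\rangle^2\ge sn-2\|W\|$. Choose the representative of $y$ with $\langle g,v\rangle\ge0$. Then

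$$|\sqrt n\,g-v|^2\le4\|W\|/s\le n/64.$$

By the observation, $\Pi(g)$ has at most $n/4$ wrong variables.

*Iteration.* Suppose $z$ has $h\le n/4$ wrong variables. Write

$$Xv(z)=s\langle v,v(z)\rangle\,v+Wv+W\big(v(z)-v\big).$$

The coefficient of $v$ is at least $s(n-2h)\ge sn/2$. The last term has squared norm at most $4h\|W\|^2$. By the observation, the next labelling has at most

$$\frac{256\,h\,\|W\|^2}{(sn)^2}\le\frac h2$$

wrong variables. After $\lceil\log_2n\rceil$ rounds none remain. ∎
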